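# The Update Order in the Split-Douglas-Rachford Algorithm and Tight Stepsize Conditions for Separable Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-Douglas-Rachford (SDR) algorithm converges when its preconditioned coupling operator $K$ satisfies $\|K\|^2<4/3$, and this bound is tight. For separable problems, the primal and dual components can be updated in any order, with the same work per iteration. We ask how the bound depends on that order. When $p$ primal groups alternate with $p$ dual groups, we prove weak convergence if an explicit partition-dependent quantity $\Theta_p\ge\|K\|^2$ is less than a constant $\gamma_p$. Each $\gamma_p$ is best possible. We have $\gamma_1=4/3$, $\gamma_2>2.46$ and $\gamma_p\to\gamma_*=3.10\ldots$. For coordinatewise separable problems whose matrix has rows and columns that are short relative to its norm, $\Theta_p$ can be made close to $\|K\|^2$. In this regime $\gamma_*$ is the exact limit of reordering: if $K$ has rank one and $\|K\|^2\ge\gamma_*$, every order fails for some monotone operators on planar components. For general matrices with $m$ rows and columns in total, reordering can change the bound by a factor of order $\log^2m$ in either direction, and by no more.

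**AMS subject classifications:** 47H05, 65K15, 90C25, 90C47

**Key words:** Primal-dual monotone inclusion, split-Douglas-Rachford algorithm, update order, tight stepsize condition, paving.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H$ and $\mathcal G$, maximal monotone operators $A$ on $\mathcal H$ and $B$ on $\mathcal G$, and a nonzero bounded linear map $L:\mathcal H\to\mathcal G$. We study the inclusion

$$0\in Ax+L^*u,\qquad 0\in B^{-1}u-Lx, \tag{1.1}$$

which is assumed throughout to have a solution.

Briceño-Arias and Roldán [5] introduced SDR for (1.1). It uses bounded, self-adjoint, strongly monotone linear preconditioners $Y$ and $\Sigma$. After one variable is eliminated [22, Remark 3.1], it becomes the preconditioned primal-dual iteration of [7, 17, 21]:

$$x^{k+1}=J_{YA}(x^k-YL^*u^k),\qquad u^{k+1}=J_{\Sigma B^{-1}}\big(u^k+\Sigma L(2x^{k+1}-x^k)\big). \tag{1.2}$$

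Put $K=\Sigma^{1/2}LY^{1/2}$. The analysis in [5] requires $\|K\|\le1$. For finite-dimensional saddle point problems, the weaker condition

$$\|K\|^2<4/3 \tag{1.3}$$

was obtained in [9, 13, 14]. Wang, Cai and Chen [22] proved that (1.3) suffices for (1.1) in Hilbert spaces, and exhibited a cycle at equality. When $A$ and $B$ are subdifferentials, changing the extrapolation parameter gives further ranges [1, 20], all of which lie below $2$.

**Motivation and our contribution.** The cycle in [22] has one primal and one dual coordinate. In contrast, the basis pursuit and denoising experiments of that paper have separable operators and diagonal preconditioners. For such problems it is not necessary to update all of $x$ before any of $u$. The rule behind (1.2) is to extrapolate the components that have already been updated, and this rule makes sense in any order. Does the constant $4/3$ depend on the order? If so, what does the best order give?

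We obtain the following answers.

1. If $p$ primal groups alternate with $p$ dual groups, (1.3) becomes the tight condition $\Theta_p<\gamma_p$, with $\Theta_p$ defined in (3.5). The case $p=1$ is the convergence theorem of [22]. The constants satisfy $\gamma_2>2.46$ and $\gamma_p\to\gamma_*=3.10\ldots$ (Section 3).
2. For coordinatewise separable problems, every value $\|K\|^2<\gamma_*$ is allowed by some order, provided the rows and columns of $K$ are short enough relative to $\|K\|$. No larger constant has this property (Theorems 4.1 and 4.2).
3. Without a restriction on the rows and columns, the largest possible gain and loss are both of order $\log^2m$ (Theorem 4.3).

The negative results allow vector-valued components, as specified in Section 4. Table 1 compares the conditions.

Table 1: Convergence conditions at the same work per iteration.

| Source | Operators | Order | Condition |
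|---|---|---|---|
| [5] | maximal monotone | $x,u$ | $\Vert K\Vert^2\le1$ |
| [22] | maximal monotone | $x,u$ | $\Vert K\Vert^2<4/3$ |
| [1], extrapolation $\theta>1/2$ | subdifferentials | $x,u$ | $\Vert K\Vert^2<4/(1+2\theta)$ |
| **This paper** | separable maximal monotone | $x_1,u_1,x_2,u_2$ | $\Theta_2\le2.46$ |
| **This paper** | separable maximal monotone | $x_1,u_1,\dots,x_p,u_p$ | $\Theta_p<\gamma_p$, where $\gamma_p\to3.10\ldots$ |

The reordered iteration is formally a preconditioned proximal point method of the kind studied in [4, 10], although its preconditioner may be indefinite. Other cyclic methods for saddle point problems and variational inequalities appear in [6, 8, 18], with sufficient stepsize conditions. Oswald and Zhou [16], following a suggestion of Kashin, used paving and triangular truncation to choose orders for successive over-relaxation. We use both tools in Section 4. Our convergence proof uses the multiplier technique of Zames–Falb and Willems–Brockett [23, 24], which was applied to optimization in [12]. Here each component receives its own multiplier, a fractional power determined by its position in the order.

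Section 2 collects the tools. Section 3 treats convergence and tightness for a given order, and Section 4 optimizes over orders. Section 5 gives two applications, and Section 6 concludes.

## 2. Notations and preliminaries

We write $J_C=(I+C)^{-1}$ and $|K|=(K^*K)^{1/2}$. For self-adjoint $M$, possibly indefinite, $\|z\|_M^2=\langle Mz,z\rangle$. Spaces are complexified when needed. Powers and logarithms of $2-w$, $|w|<2$, are principal. Standard facts on monotone operators can be found in [3].

We assume that $\mathcal H$ and $\mathcal G$ are finite orthogonal sums of subspaces, called *components*, on which $A$, $B$, $Y$ and $\Sigma$ act separately. An *order* is a list $\mathcal X_1,\dots,\mathcal X_m$ of all the primal and dual components. In the variable $z=(Y^{-1/2}x,\Sigma^{-1/2}u)$, problem (1.1) reads

$$0\in Cz+Sz,\qquad S=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix}. \tag{2.1}$$

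Here $C=Y^{1/2}AY^{1/2}\times\Sigma^{1/2}B^{-1}\Sigma^{1/2}$ is a product of maximal monotone operators $C_i$ on $\mathcal X_i$. Let $\mathbf Z$ be the solution set of (2.1). Let $N$ be the strictly lower triangular part of $S=(S_{ij})$ in the given order, so that $S=N-N^*$.

**Lemma 2.1** ([15, Corollary 1.5], [19, Theorem 1.1]). *Let $v_1,\dots,v_n\in\mathbb R^n$ satisfy $\|\sum_jv_jv_j^{\mathsf T}\|=1$ and $\|v_j\|^2\le\mu$.*

*(i) The indices can be partitioned into $p$ possibly empty groups, each with $\|\sum v_jv_j^{\mathsf T}\|\le(1+\sqrt{p\mu})^2/p$.*

*(ii) Let $0<\eta\le1$, and assign the indices to $p$ groups independently and uniformly. With probability at least $1-pn\,e^{-\eta^2/(3p\mu)}$, every group has $\|\sum v_jv_j^{\mathsf T}\|\le(1+\eta)/p$.*

In [15] the full sum is the identity. The form above follows by adding short vectors.

**Lemma 2.2.** *Let $0\le\alpha\le1$ and $(2-w)^\alpha=\sum_{j\ge0}\psi_jw^j$. Suppose that $\langle e^k,g^k\rangle\ge0$ and $\langle e^k-e^l,g^k-g^l\rangle\ge0$ for $1\le k,l\le n$. Then*

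$$\sum_{k=1}^n\Big\langle\sum_{l=1}^k\psi_{k-l}e^l,\ \sum_{l=1}^k\psi_{k-l}g^l\Big\rangle\ge0 .$$

*Proof.* Let $T$ be the lower triangular $n\times n$ matrix $(\psi_{k-l})$, and put $W=T^{\mathsf T}T$. The sum equals

$$\sum_k(W\mathbf 1)_k\langle e^k,g^k\rangle-\sum_{k<l}W_{kl}\langle e^k-e^l,g^k-g^l\rangle .$$

We have $\psi_0>0$, $\psi_j\le0$ for $j\ge1$, and $\sum_j\psi_j=1$. Hence $s=T\mathbf 1$ has positive nonincreasing entries, and

$$(W\mathbf 1)_k=\sum_{j\le n-k}\psi_js_{k+j}\ge s_k\sum_{j\le n-k}\psi_j>0.$$

For $k<l$,

$$W_{kl}=\sum_{j=0}^{n-l}\psi_j\psi_{j+l-k}\le\sum_{j=0}^{\infty}\psi_j\psi_{j+l-k}.$$

The last sum is the Fourier coefficient of index $l-k$ of $|2-e^{\mathrm i\nu}|^{2\alpha}=5^\alpha(1-\frac45\cos\nu)^\alpha$. It is nonpositive by the binomial series, since powers of $\cos\nu$ have nonnegative Fourier coefficients. □

Our constants are defined by the following quantities. For $\nu\in\mathbb R\setminus2\pi\mathbb Z$, put

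$$w=e^{-\mathrm i\nu},\qquad c=a+\mathrm ib=\mathrm i\nu+\log(2-w),\qquad\chi=\cot(\nu/2).$$

Then

$$we^c=2-w,\qquad \frac{2(1-w)}{|1-w|^2}=1+\mathrm i\chi. \tag{2.2}$$

The point $e^c=2e^{\mathrm i\nu}-1$ moves on a circle enclosing the origin. Thus $\nu\mapsto b$ extends to an odd increasing bijection of $\mathbb R$. Taking real and imaginary parts gives

$$a=\log\sqrt3-\operatorname{arsinh}\frac{\cos b}{\sqrt3}\in(0,\log3],\qquad\chi=\frac{\sin b}{\sinh a}. \tag{2.3}$$

Define the odd functions

$$\beta_p(\nu)=-\operatorname{Im}\frac{1+\mathrm i\chi}{p\sinh(c/2p)},\qquad\beta_\infty(\nu)=-\operatorname{Im}\frac{2(1+\mathrm i\chi)}{c}=\frac{2(b-\chi a)}{a^2+b^2},$$

and the constants

$$\gamma_p=\big(\sup_\nu|\beta_p(\nu)|\big)^{-2},\qquad\gamma_*=\big(\sup_\nu|\beta_\infty(\nu)|\big)^{-2}.$$

With $\delta_n=(2n+1)/(2p)$, summing a geometric series and using (2.2) gives

$$w\sum_{n=0}^{p-1}e^{c\delta_n}=\frac{1-w}{\sinh(c/2p)}. \tag{2.4}$$

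## 3. Algorithm, convergence analysis and tightness

**Algorithm 3.1** (SDR in a given order). Given $z^k$, compute for $i=1,\dots,m$

$$z_i^{k+1}=J_{C_i}\Big(z_i^k-\sum_{j<i}S_{ij}(2z_j^{k+1}-z_j^k)-\sum_{j>i}S_{ij}z_j^k\Big).$$

**Remark 3.1.** If all primal components come first, this is (1.2). In every order, one iteration evaluates each resolvent once and applies each block of $K$ and $K^*$ once. Consecutive components of the same type do not interact. They can be merged into one group and updated in parallel.

Put $M=I+N+N^*$. The recursion is equivalent to

$$-Sz^k-M(z^k-z^{k-1})\in Cz^k,\qquad k\ge1. \tag{3.1}$$

Its linear part is described by

$$G(w)=S+(1-w)M=(1-w)I+(2-w)N-wN^*. \tag{3.2}$$

### 3.1. Convergence in an arbitrary order

Choose numbers $0\le t_1\le\dots\le t_m\le1$, which enter only the analysis. For $|w|=1$, $w\ne1$, let $H(w)$ be the self-adjoint operator with zero diagonal blocks and

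$$H_{ij}(w)=\kappa(w,t_i-t_j)S_{ij}\quad(i>j),\qquad\kappa(w,\delta)=\frac{(2-w)^{1-\delta}-\bar w(2-\bar w)^\delta}{|1-w|^2}.$$

If all $t_i$ are equal, then $H(w)=N+N^*$.

**Theorem 3.1.** *Suppose that $\sup_w\|H(w)\|<1$. Then every sequence generated by Algorithm 3.1 satisfies $\sum_k\|z^{k+1}-z^k\|^2<\infty$ and converges weakly to a point of $\mathbf Z$.*

*Proof.* Let $\eta=1-\sup_w\|H(w)\|$, and put

$$\Lambda=\operatorname{diag}(1-t_i),\qquad\Psi(w)=(2-w)^\Lambda,\qquad F=\Psi G\Psi^{-1}.$$

The functions $\Psi^{\pm1}$ and $F$ are analytic for $|w|<2$, so their Taylor coefficients are absolutely summable. For $i>j$ and $\delta=t_i-t_j$, we have $F_{ij}=(2-w)^{1-\delta}S_{ij}$ and $F_{ji}=-w(2-w)^\delta S_{ij}^*$. Therefore, on the unit circle,

$$F(w)+F(w)^*=|1-w|^2(I+H(w))\succeq\eta|1-w|^2I. \tag{3.3}$$

*Step 1: boundedness and summability.* Fix $z^*\in\mathbf Z$. Put $e^k=z^k-z^*$ and $g^k=-Se^k-M(e^k-e^{k-1})$. By (3.1) and the monotonicity of $C_i$, Lemma 2.2 applies to $(e_i^k,g_i^k)_{k\ge1}$ for each $i$.

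For any sequence, write $\hat e=\sum_{k\ge1}e^kw^k$ for its formal series. Then $\hat g=-G\hat e+wMe^0$. With $\hat y=\Psi\hat e$ and $\hat r=w\Psi Me^0$, this becomes $\Psi\hat g=-F\hat y+\hat r$. Note that $R:=\sum_k\|r^k\|$ is finite. Apply Lemma 2.2 with $\alpha=1-t_i$ and sum over $i$:

$$\sum_{k=1}^n\langle y^k,(F\hat y)^k\rangle\le R\max_{k\le n}\|y^k\|.$$

The left side is unchanged if all $y^k$ with $k>n$ are replaced by zero. Parseval's identity and (3.3), applied to this truncated sequence with $y^0=0$, give

$$\frac\eta2\Big(\sum_{k=1}^n\|y^k-y^{k-1}\|^2+\|y^n\|^2\Big)\le R\max_{k\le n}\|y^k\|$$

for all $n$. Hence $\|y^n\|\le2R/\eta$, and the increments of $(y^k)$ are square summable. Since $\hat e=\Psi^{-1}\hat y$, the sequence $(z^k)$ is also bounded with square summable increments. By (3.1) and the maximal monotonicity of $C+S$, its weak cluster points lie in $\mathbf Z$.

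*Step 2: two cluster points.* The inequality $\langle g^k,e^k\rangle\ge0$ says that

$$\|e^k\|_M^2\le\|e^{k-1}\|_M^2-\|z^k-z^{k-1}\|_M^2 .$$

By Step 1, $\|z^k-z^*\|_M^2$ therefore converges for each $z^*\in\mathbf Z$. Let $d$ be the difference of two weak cluster points. Subtracting the two corresponding sequences shows that $\langle z^k,Md\rangle$ converges. Hence $\|d\|_M^2=0$.

Both points solve (2.1), so $\langle d_i,(Sd)_i\rangle\le0$ for every $i$. These numbers sum to zero, so each vanishes. In particular, $\langle\Lambda d,Sd\rangle=0$.

*Step 3: uniqueness.* The function $\operatorname{Re}\langle(F(w)-\eta(1-w)I)d,d\rangle$ is harmonic for $|w|<2$. It is nonnegative on the unit circle by (3.3), and hence on $[0,1]$. It vanishes at $w=1$, so its derivative there along the real axis is nonpositive. Since $-F'(1)=M+\Lambda S-S\Lambda$, we get

$$\eta\|d\|^2\le\|d\|_M^2+2\langle\Lambda d,Sd\rangle=0.$$

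Thus the weak cluster point is unique. □

### 3.2. An improved condition for alternating groups

Divide the primal components into $p$ groups, with orthogonal projections $P_1,\dots,P_p$. Divide the dual components likewise, with projections $Q_1,\dots,Q_p$. The *alternating order* is $P_1,Q_1,\dots,P_p,Q_p$. Define

$$\Theta_p=p^2\,\max_j\big\|P_j|K|P_j\big\|\;\max_i\big\|Q_i|K^*|Q_i\big\|. \tag{3.5}$$

Since $|K|=\sum_j|K|^{1/2}P_j|K|^{1/2}$, and similarly for $|K^*|$, we have $\Theta_p\ge\|K\|^2=\Theta_1$.

**Theorem 3.2.** *If $\Theta_p<\gamma_p$, the conclusions of Theorem 3.1 hold for the alternating order.*

*Proof.* Regard the groups as $2p$ components and take $t_i=i/(2p)$. The operator $H(w)$ links only primal groups with dual groups. Using $\overline{\kappa(w,1-\delta)}=-w\kappa(w,\delta)$, we find that its block from $\mathcal H$ to $\mathcal G$ is $-\sum_{i,j}\Gamma_{ij}Q_iKP_j$, where

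$$\Gamma_{ij}=\begin{cases}\kappa(w,\delta_{i-j}),&j\le i,\\ w\,\kappa(w,\delta_{i-j+p}),&j>i.\end{cases} \tag{3.6}$$

Thus $\Gamma=\sum_{n=0}^{p-1}\kappa(w,\delta_n)U^n$, where $U$ is the unitary shift with $Ue_j=e_{j+1}$ for $j<p$ and $Ue_p=we_1$. The eigenvalues of $U$ are the numbers $e^{-\mathrm i\nu/p}$ with $e^{-\mathrm i\nu}=w$. For such $\nu$,

$$|1-w|^2\kappa(w,\delta)e^{-\mathrm i\nu\delta}=we^{c(1-\delta)}-\overline{we^{c\delta}}.$$

The set $\{\delta_n\}$ is invariant under $\delta\mapsto1-\delta$. Summing over it and using (2.2) and (2.4), we see that the singular values of the normal matrix $\Gamma$ are the numbers $p|\beta_p(\nu)|$. Hence $\|\Gamma\|^2\le p^2/\gamma_p$.

The polar decomposition gives $K=|K^*|^{1/2}V|K|^{1/2}$ with $\|V\|\le1$. Consequently,

$$\begin{aligned}\Big|\sum_{i,j}\Gamma_{ij}\langle KP_jx,Q_iu\rangle\Big|&\le\|\Gamma\|\Big(\sum_j\big\||K|^{1/2}P_jx\big\|^2\Big)^{1/2}\Big(\sum_i\big\||K^*|^{1/2}Q_iu\big\|^2\Big)^{1/2}\\&\le\sqrt{\Theta_p/\gamma_p}\,\|x\|\|u\|.\end{aligned}$$

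So $\sup_w\|H(w)\|<1$, and Theorem 3.1 applies. □

### 3.3. An example showing tightness

**Lemma 3.1.** *Let every component be $\mathbb C^n=\mathbb R^{2n}$, and let the blocks of $K$ be real scalars. Suppose that $|w|=1$, $w\ne1$, $z\ne0$ and*

$$\operatorname{Re}\langle(G(w)z)_i,z_i\rangle\le0\quad\text{for all }i. \tag{3.7}$$

*Then there are maximal monotone $C_i$ with $0\in\mathbf Z$ for which Algorithm 3.1 generates the nonconvergent sequence $z^k=w^{-k}z$.*

*Proof.* By (3.7), the set $\{(\zeta z_i,-\zeta(G(w)z)_i):\zeta\in\mathbb C\}$ is monotone. It contains $(0,0)$. Let $C_i$ be a maximal monotone extension of it. Then $z^k=w^{-k}z$ satisfies (3.1). □

**Example 3.1.** Let $K$ be the $p\times p$ matrix with all entries $l/p$, $l>0$, acting on components $\mathbb C$. Use the alternating order with one component per group, so that $\Theta_p=\|K\|^2=l^2$.

Put $z_i=\omega_ie^{ct_i}$, where $t_i=i/(2p)$, $\omega_i=1$ for primal $i$, and $\omega_i=-\mathrm i$ for dual $i$. For $i$ and $j$ of opposite types, $S_{ij}\omega_j=-\mathrm i\omega_il/p$. By (2.2), (2.4) and (3.2),

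$$\frac{(G(w)z)_i}{z_i}=(1-w)\Big(1-\frac{\mathrm il}{p\sinh(c/2p)}\Big).$$

The real part is $\frac12|1-w|^2(1-l\beta_p(\nu))$. If $l^2>\gamma_p$, it is negative for some $\nu$, and Lemma 3.1 applies. Hence no larger constant can replace $\gamma_p$ in Theorem 3.2.

### 3.4. The values of the constants

Put $\phi(a)=a/\sinh a$ and

$$f(b)=\frac{\beta_\infty}2=\frac{b-\phi(a)\sin b}{a^2+b^2},$$

where $a$ is given by (2.3). This function is positive for $b>0$.

**Lemma 3.2.** *The maximum of $f$ over $b>0$ is attained at some $b_*\in[\pi,\pi+\frac13]$, and $0.2836<f(b_*)<1/3.522$.*

*Proof.* Write $b=\pi+x$, and put

$$a_0=\log3,\qquad\phi_0=\phi(a_0)=\tfrac34\log3,\qquad R_0=\frac1{f(\pi)}=\pi+\frac{a_0^2}\pi=3.52577\ldots.$$

By (2.3), $d^2a/dx^2=-4\cos x\,(3+\cos^2x)^{-3/2}\ge-\frac12$. Hence $a\ge a_0-x^2/4$ and $a^2\ge a_0^2-0.55x^2$.

Since $0\le-(\log\phi)'(a)\le a/3<2/3$, we also have $\phi_0\le\phi(a)\le\phi_0e^{x^2/6}$. The product formula for the sine gives $\sin x\le xe^{-x^2/6}$ on $[0,\pi]$. So $\phi(a)\sin x\le\phi_0x$ on this interval, and the same bound is trivial for $x>\pi$. For $-1.1\le x\le0$, we have $\phi(a)\sin x\le\phi_0(x+|x|^3/6)$.

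Thus, for $R>0$ and $x\ge-1.1$,

$$\begin{aligned}(a^2+b^2)(1-Rf(b))\ge{}&\pi(R_0-R)-\big(R(1+\phi_0)-2\pi\big)x\\&+0.45x^2-\frac{R\phi_0}6\max(-x,0)^3.\end{aligned} \tag{3.8}$$

For $R=R_0$, we have $R(1+\phi_0)-2\pi\in(0.147,0.148)$ and $R\phi_0/6<0.485$. The right side of (3.8) is then positive for $-1.1\le x<0$ and for $x>\frac13$. So $f(b)<f(\pi)$ in these ranges.

Next let $0<b\le\pi-1.1$. The function $(b-\sin b)/b^2$ increases on $(0,\pi)$ and is less than $0.28$ at $\pi-1.1$. Since $1-\phi(a)\le a^2/6$, we get $f(b)\le0.28<f(\pi)$. This locates the maximum and gives $f(b_*)\ge1/R_0>0.2836$.

Finally, for $R=3.522$ and $x\ge0$, the right side of (3.8) is at least $0.0118-0.141x+0.45x^2$, which is positive. □

**Theorem 3.3.** *The constants satisfy*

$$\gamma_1=\frac43,\qquad 2.46<\frac{32}{13}\le\gamma_2\le\frac{16}{3+2\sqrt3}<2.48,\qquad\lim_{p\to\infty}\gamma_p=\gamma_*\in(3.10,\,3.11).$$

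*Proof.* Put $h=1/\cosh(a/2)$ and $r=-h\cos(b/2)$. The relation $|e^c+1|=2$ says that $\sinh^2(a/2)+\cos^2(b/2)=e^{-a}$. Equivalently, $\tanh(a/2)=(1-r^2)/2$. Therefore $|r|<1$ and

$$h^2=\frac34+\frac{r^2}2-\frac{r^4}4,\qquad\frac{\sqrt3}2\le h\le\min\Big\{1,\frac{\sqrt3}2+\frac{r^2}{2\sqrt3}\Big\}. \tag{3.9}$$

With $a'=a/2p$ and $b'=b/2p$,

$$\beta_p=\frac{\cosh a'\sin b'-\chi\sinh a'\cos b'}{p(\sinh^2a'+\sin^2b')}.$$

Substituting $\chi=\sin b/\sinh a$ and using the double-angle formulas gives

$$\beta_1=h\sin\frac b2,\qquad\beta_2=\frac{\sin(b/4)}{2\cosh(a/4)}(1+h-r).$$

Thus $\beta_1^2=h^2-r^2\le3/4$, with equality at $\nu=\pi$, where $r=0$. Also,

$$4\beta_2^2=\frac{(h+r)(1+h-r)^2}{1+h}=h^2-r^2+r+(1-r)\Big(h-\frac{r^2}{1+h}\Big). \tag{3.10}$$

By (3.9), the last bracket is at most $\sqrt3/2$. Hence

$$4\beta_2^2\le\frac34+\frac{\sqrt3}2+\Big(1-\frac{\sqrt3}2\Big)r-\frac{r^2}2\le\frac{13}8 .$$

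At $r=0$, (3.10) equals $(3+2\sqrt3)/4$. This proves both bounds on $\gamma_2$. The bounds on $\gamma_*=(2f(b_*))^{-2}$ follow from Lemma 3.2.

For the limit, note that $|\beta_p|$ has period $2\pi p$. We may therefore take $|\nu|\le p\pi$, in which case $|c/2p|\le2.5$. On the disc $|\zeta|\le2.5$, the function $E(\zeta)=1/\sinh\zeta-1/\zeta$ is analytic, and it is purely imaginary on the imaginary axis. So $E$ is bounded there and $\operatorname{Re}E(\zeta)=O(|\operatorname{Re}\zeta|)$. Since $|\chi a|\le1$,

$$\beta_p-\beta_\infty=-\frac1p\operatorname{Im}\big[(1+\mathrm i\chi)E(c/2p)\big]=O(1/p)$$

uniformly for $|\nu|\le p\pi$. For large $p$ this interval contains a maximizer of $\beta_\infty$, so $\gamma_p\to\gamma_*$. □

## 4. The best order and its tight convergence condition

Now let $K$ be a nonzero real matrix with $m$ rows and columns in total, and let each coordinate be a component. We also allow the coordinates to take values in $\mathbb R^d$, with $K$ acting as $K\otimes I_d$. This does not change $\|K\|$, $\Theta_p$ or $\|H(w)\|$.

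Call an order *admissible* for $K$ if Algorithm 3.1 converges to a solution for every $d$, all maximal monotone $C_i$ with $\mathbf Z\ne\varnothing$, and every starting point.

**Remark 4.1.** The order (1.2) is admissible exactly when $\|K\|^2<4/3$, whatever the matrix. To see necessity, take $C=0$ and restrict to the top singular vectors of $K$. With $l=\|K\|$, the iteration has characteristic polynomial $\lambda^2-2(1-l^2)\lambda+1-l^2$. This has a root $\lambda\le-1$ when $l^2\ge4/3$.

### 4.1. Matrices with short rows and columns

Let $\mu(K)$ be the largest Euclidean norm of a row or column of $K$, divided by $\|K\|$.

**Theorem 4.1.** *Write $\mu=\mu(K)$.*

*(i) If $(1+\sqrt{p\mu})^4\|K\|^2<\gamma_p$, some alternating order with $p$ groups on each side is admissible.*

*(ii) If $0<\eta\le1$ and $(1+\eta)^2\|K\|^2<\gamma_p$, assigning the coordinates independently and uniformly to the groups gives an admissible alternating order with probability at least $1-pm\,e^{-\eta^2/(3p\mu)}$.*

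*(iii) For each $\gamma<\gamma_*$ there is $\mu_0>0$ such that every $K$ with $\|K\|^2\le\gamma$ and $\mu(K)\le\mu_0$ has an admissible order.*

*Proof.* Let $v_j$ be the columns of $(|K|/\|K\|)^{1/2}$. Then

$$\|v_j\|^2=\frac{|K|_{jj}}{\|K\|}\le\frac{\|Ke_j\|}{\|K\|}\le\mu.$$

For the projection $P$ onto a group of coordinates, $\|P|K|P\|=\|K\|\,\|\sum v_jv_j^{\mathsf T}\|$, where the sum runs over that group. The same holds for $K^*$.

Apply Lemma 2.1 on both sides. Part (i) gives $\Theta_p\le(1+\sqrt{p\mu})^4\|K\|^2$. Part (ii) gives $\Theta_p\le(1+\eta)^2\|K\|^2$ with the stated probability. Theorem 3.2 now proves (i) and (ii). For (iii), choose $p$ with $\gamma_p>\gamma$ and use (i). □

Example 3.1 concerns only equal alternating groups. To show that $\gamma_*$ is optimal, we must exclude every order. We first prove a spectral lemma.

Fix the value of $\nu$ with $b=b_*$, and put $\beta_*=\beta_\infty(\nu)=\gamma_*^{-1/2}$. With $\{\cdot\}$ denoting the fractional part, define an operator on real $L^2[0,1]$ by

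$$(\mathcal K\rho)(t)=-\frac2{|1-w|^2}\int_0^1\operatorname{Im}\big(we^{c\{s-t\}}\big)\rho(s)\,ds .$$

**Lemma 4.1.** *Let $\varepsilon:[0,1]\to\{\pm1\}$ be measurable with integral zero, and regard it as a multiplication operator. Then $\mathcal T=\mathcal K-\varepsilon\mathcal K\varepsilon$ has a real eigenvalue that is at least $\beta_*$.*

*Proof.* The functions $e^{2\pi\mathrm int}$ diagonalize $\mathcal K$. Since $\int_0^1we^{(c+2\pi\mathrm in)s}ds=2(1-w)/(c+2\pi\mathrm in)$, the eigenvalues are

$$k_n=\frac{2\big(b-\chi(a+2\pi\mathrm in)\big)}{(a+2\pi\mathrm in)^2+b^2},\qquad k_0=\beta_*=2f(b).$$

Let $\Pi$ be the projection onto constants, and write $\mathcal K/\beta_*=\Pi-\mathcal E$. The eigenvalues of $\mathcal E$ are $e_0=0$ and $e_n=-k_n/\beta_*$ for $n\ne0$. A direct calculation gives

$$\operatorname{Re}\frac1{e_n}=\frac{4\pi^2n^2f(b)(b+\chi a)-(b-\chi a)^2}{(b-\chi a)^2+4\pi^2n^2\chi^2}.$$

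By Lemma 3.2, $b=\pi+x$ with $0\le x\le\frac13$. Hence $a>1$ and $-x\le\chi a\le0$. It follows that

$$4\pi^2n^2\big[f(b)(b+\chi a)-\chi^2\big]\ge4\pi^2\big(0.283\pi-\tfrac19\big)>30>2\big(\pi+\tfrac23\big)^2\ge2(b-\chi a)^2 .$$

Thus $\operatorname{Re}(1/e_n)>1$, that is, $\operatorname{Re}e_n>|e_n|^2$. So $\mathcal E$ is firmly nonexpansive. Also $\|\mathcal E\|<1$, because $|e_n|<1$ and $e_n\to0$.

For $\lambda\ge1$, write

$$\lambda I-\mathcal T/\beta_*=\mathcal W_\lambda-\Pi,\qquad\mathcal W_\lambda=\lambda I-\varepsilon\mathcal E\varepsilon+\mathcal E+\varepsilon\Pi\varepsilon .$$

The operator $\mathcal W_\lambda$ is strongly monotone and hence invertible. The function $q(\lambda)=\langle\mathcal W_\lambda^{-1}\mathbf 1,\mathbf 1\rangle$ is continuous and tends to zero at infinity.

We claim that $q(1)\ge1$. Put $y=\mathcal W_1^{-1}\mathbf 1$ and $\mathcal F=I-\varepsilon\mathcal E\varepsilon$, which is firmly nonexpansive. The functions $\mathcal Ey$ and $\varepsilon\Pi\varepsilon y$ have mean zero, so $\mathcal Fy$ has mean one. Therefore

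$$q(1)=\langle y,\mathcal W_1y\rangle\ge\langle y,\mathcal Fy\rangle\ge\|\mathcal Fy\|^2\ge1 .$$

Hence $q(\lambda)=1$ for some $\lambda\ge1$. The nonzero function $\rho=\mathcal W_\lambda^{-1}\mathbf 1$ satisfies $\Pi\rho=\mathbf 1=\mathcal W_\lambda\rho$. This means that $\mathcal T\rho=\lambda\beta_*\rho$. □

**Theorem 4.2.** *If $K$ has rank one and $\|K\|^2\ge\gamma_*$, no order is admissible, and failure occurs already for $d=2$. Consequently, no larger constant can replace $\gamma_*$ in Theorem 4.1(iii).*

*Proof.* Fix an order and put $l=\|K\|$. Let $(\varepsilon_i,\omega_i)=(1,1)$ for primal $i$ and $(\varepsilon_i,\omega_i)=(-1,-\mathrm i)$ for dual $i$. There is $v\in\mathbb R^m$, whose primal and dual parts are unit vectors, such that $S_{ij}=l\varepsilon_iv_iv_j$ for $i$ and $j$ of opposite types. For such pairs, $\varepsilon_i\omega_j=-\mathrm i\omega_i$.

Divide $[0,1)$ into consecutive intervals $I_i$ of length $v_i^2/2$. Let $\varepsilon(t)$ and $\omega(t)$ take the values $\varepsilon_i$ and $\omega_i$ on $I_i$. Then $\int\varepsilon=0$. Lemma 4.1 gives a real $\rho\ne0$ with $l\mathcal T\rho=\lambda\rho$ and $\lambda\ge l\beta_*\ge1$.

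Put $\zeta(t)=\omega(t)e^{ct}\rho(t)$, and let $\zeta_i$ be its mean on $I_i$. Set $z_i=v_i\zeta_i$, with $z_i=0$ if $v_i=0$. For $v_i\ne0$, (2.2) and (3.2) give

$$(G(w)z)_i=v_i\big((1-w)\zeta_i+\Omega_i\big),$$

where, for every $t\in I_i$,

$$\Omega_i=-\mathrm il\,\omega(t)e^{ct}\int_0^1\big(1-\varepsilon(t)\varepsilon(s)\big)\,we^{c\{s-t\}}\rho(s)\,ds .$$

By the definition of $\mathcal T$, for almost every $t\in I_i$,

$$\operatorname{Re}\Big[\overline{\zeta(t)}\big((1-w)\zeta(t)+\Omega_i\big)\Big]=\tfrac12|1-w|^2e^{2at}(1-\lambda)\rho(t)^2\le0 .$$

Averaging over $I_i$ yields

$$\operatorname{Re}(1-w)\,\frac1{|I_i|}\int_{I_i}|\zeta|^2+\operatorname{Re}(\bar\zeta_i\Omega_i)\le0 .$$

Since $\operatorname{Re}(1-w)>0$, Jensen's inequality gives (3.7). The averaged inequality also shows that $\zeta_i=0$ forces $\zeta=0$ on $I_i$. Hence $z\ne0$, and Lemma 3.1 applies with $n=1$.

The last assertion follows because a nonzero $n\times n$ matrix with equal entries has rank one and $\mu=n^{-1/2}$. □

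### 4.2. The general case: no requirement on the rows and columns

Put $\ell_m=\lceil\log_2m\rceil$. The strictly lower triangular part of an $m\times m$ matrix $W$ has norm at most $\ell_m\|W\|$ (cf. [11]). Indeed, repeated bisection writes it as a sum of $\ell_m$ matrices, each made of submatrices of $W$ with disjoint rows and disjoint columns.

**Theorem 4.3.** *(i) If $\|K\|<1/(2\ell_m)$, every order is admissible.*

*(ii) If $\|K\|\ge4\ell_m/\sqrt3$, no order is admissible.*

*(iii) Let $m=2n\ge4$. The order $x_1,u_1,\dots,x_n,u_n$ is admissible for some $K$ with $\|K\|\ge\frac14\log n$, and is not admissible for some $K$ with $\|K\|\le2\pi/\log n$.*

*Proof.* (i) We have $\|N+N^*\|\le2\ell_m\|K\|<1$. Apply Theorem 3.1 with all $t_i$ equal.

(ii) Suppose that an order is admissible, and put $G=G(-1)=2I+3N+N^{\mathsf T}$. We use the separation argument of [2]. The compact convex set

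$$\{\operatorname{diag}(GX):X\succeq0,\ \operatorname{tr}X=1\}$$

misses the nonpositive orthant, since otherwise vectors $z_i$ with Gram matrix $X$ would satisfy (3.7). Strict separation gives $D=\operatorname{diag}(d_i)$ with $DG+G^{\mathsf T}D\succ0$. The diagonal entries of this matrix show that all $d_i>0$.

Put $W=D^{-1/2}(DG+G^{\mathsf T}D)D^{-1/2}-4I$, so that $W\succ-4I$. Since $W$ links only coordinates of opposite types, its spectrum is symmetric about zero. Hence $\|W\|<4$.

For $i>j$, we have $W_{ij}=(3r_{ij}+r_{ij}^{-1})N_{ij}$ with $r_{ij}=\sqrt{d_i/d_j}$. The Fourier transform of $1/\cosh$ gives

$$\frac1{3r+r^{-1}}=\frac1{2\sqrt3}\int_{\mathbb R}(\sqrt3\,r)^{\mathrm is}\,\frac{ds}{2\cosh(\pi s/2)} .$$

So $2\sqrt3N$ is an average of unimodular multiples of unitary conjugates of the lower triangular part of $W$. Therefore $\|K\|\le2\|N\|<4\ell_m/\sqrt3$.

(iii) Let $E_{ij}=1/(2(i-j)+1)$ and $E^+_{ij}=|E_{ij}|$ for $1\le i,j\le n$. The Toeplitz matrix $E$ has a symbol of constant modulus $\pi/2$, so $\|E\|\le\pi/2$. Every row sum of $E^+$ is at least $\frac12\log n$, so $\|E^+\|\ge\frac12\log n$. In the given order, the $(u_i,x_j)$ entry of $N+N^{\mathsf T}$ is $-\operatorname{sgn}(E_{ij})K_{ij}$.

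For $K=E^+/2$, we get $\|N+N^{\mathsf T}\|\le\pi/4$. The order is admissible by Theorem 3.1.

For $K=4E/\log n$, the matrix $-(3N+N^{\mathsf T})$ dominates entrywise the nonnegative symmetric matrix $-(N+N^{\mathsf T})$, whose norm is at least $2$. It therefore has a Perron eigenvalue $\lambda\ge2$. A corresponding eigenvector satisfies $G(-1)z=(2-\lambda)z$, and Lemma 3.1 applies. □

## 5. Applications

### 5.1. Diagonal preconditioning

Let $L$ be a zero-one matrix with row sums $r_i\ge q$ and column sums $c_j\ge q$, and let $A$ and $B$ act coordinatewise. The preconditioners of [17], in the form of [22, Remark 2.1], are $\Sigma=\operatorname{diag}(s/r_i)$ and $Y=\operatorname{diag}(t/c_j)$. They give

$$K_{ij}=\sqrt{st}\,\frac{L_{ij}}{\sqrt{r_ic_j}}.$$

The positive vectors $(\sqrt{c_j})$ and $(\sqrt{r_i})$ form a top singular pair, so $\|K\|^2=st$. Each row and column has squared norm at most $st/q$, so $\mu(K)\le q^{-1/2}$.

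By Remark 4.1, the usual order is admissible only for $st<4/3$. By Theorem 4.1, once $q$ exceeds an absolute constant, two groups on each side allow $st=2.46$, and a fixed larger number of groups allows $st=3.1$. Neither statement depends on the size of $L$.

### 5.2. TV-$L_1$ denoising

Reordering also helps some very sparse matrices. Consider

$$\min_x\ \|x-x_{\rm obs}\|_1+\lambda\|\mathcal Dx\|_1,$$

where $\mathcal D$ takes differences along the edges of a rectangular pixel grid. Take $L=\mathcal D$, $\Sigma=\sigma I$ and $Y=\tau I$. As the grid grows, $\|\mathcal D\|^2\to8$, so (1.3) tends to $\sigma\tau<1/6$.

Let the two primal groups be the colour classes of a chessboard. Let the first dual group contain all horizontal edges and the vertical edges in even columns. The remaining edges form the second dual group.

**Corollary 5.1.** *This alternating order is admissible for $\sigma\tau\le0.18$ on every rectangular grid.*

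*Proof.* By Theorem 3.1, it suffices to prove $\|\widehat{\mathcal D}\|^2\le5.54$, where $\widehat{\mathcal D}=\sum\Gamma_{ij}Q_i\mathcal DP_j$ and $\Gamma$ is given by (3.6) with $p=2$. We may work on $\mathbb Z^2$, since a finite grid gives a submatrix.

Let $E_1$ and $E_2$ be the adjacency operators of the two edge groups. Then $\|E_1+E_2\|\le4$. The horizontal and vertical parts of $E_1-E_2$ anticommute and have norm $2$, so $\|E_1-E_2\|\le2\sqrt2$.

All entries of $\Gamma$ have the same modulus $\theta$. Put $\zeta_i=\overline{\Gamma_{i1}}\Gamma_{i2}$. The diagonal of $\widehat{\mathcal D}^*\widehat{\mathcal D}$ is $4\theta^2$. Its block between the colour classes is the corresponding block of $-(\zeta_1E_1+\zeta_2E_2)$. Hence

$$\|\widehat{\mathcal D}\|^2\le(4+2\sqrt2)\theta^2+2|\zeta_1+\zeta_2| .$$

The eigenvalues $2\theta^2\pm|\zeta_1+\zeta_2|$ of $\Gamma^*\Gamma$ are the values of (3.10) at $\pm r$, for some $r\in[0,1)$. Taking even and odd parts and using (3.9),

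$$2\theta^2=h^2+h-r^2-\frac{r^2}{1+h}\le1.617-0.7r^2,$$

$$|\zeta_1+\zeta_2|=r(1-h)+\frac{r^3}{1+h}\le0.134r+0.54r^2 .$$

Thus $\|\widehat{\mathcal D}\|^2\le5.521+0.268r-1.3r^2<5.54$. □

## 6. Conclusion

For separable monotone inclusions, the constant $4/3$ depends on the update order. Alternating $p$ primal groups with $p$ dual groups gives the tight condition $\Theta_p<\gamma_p$ at the same work per iteration. For matrices whose rows and columns are sufficiently short, the best constant that reordering can guarantee is $\gamma_*=3.10\ldots$. For general matrices, the extreme effects are of order $\log^2m$.

These results concern the range of convergent stepsizes. They do not show that the iteration count decreases, and the reordered method has more sequential stages. The operators in Example 3.1 and Theorem 4.2 need not be subdifferentials, so the corresponding sharp constants for convex-concave problems are not determined here.

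## References

[1] S. Banert, M. Upadhyaya and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[2] G. P. Barker, A. Berman and R. J. Plemmons, *Positive diagonal solutions to the Lyapunov equations*, Linear Multilinear Algebra 5 (1978), 249–256.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2017.

[4] K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi, *Degenerate preconditioned proximal point algorithms*, SIAM J. Optim. 32 (2022), 2376–2401.

[5] L. M. Briceño-Arias and F. Roldán, *Split-Douglas-Rachford algorithm for composite monotone inclusions and split-ADMM*, SIAM J. Optim. 31 (2021), 2987–3013.

[6] D. Chakrabarti, J. Diakonikolas and C. Kroer, *Block-coordinate methods and restarting for solving extensive-form games*, arXiv:2307.16754.

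[7] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision 40 (2011), 120–145.

[8] Y. T. Chow, T. Wu and W. Yin, *Cyclic coordinate update algorithms for fixed-point problems: Analysis and applications*, arXiv:1611.02456.

[9] B. He, F. Ma, S. Xu and X. Yuan, *A generalized primal-dual algorithm with improved convergence condition for saddle point problems*, SIAM J. Imaging Sci. 15 (2022), 1157–1183.

[10] B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective*, SIAM J. Imaging Sci. 5 (2012), 119–149.

[11] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. 34 (1970), 43–68.

[12] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016), 57–95.

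[13] Y. Li and M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139.

[14] Y. Ma, X. Cai, B. Jiang and D. Han, *Understanding the convergence of the preconditioned PDHG method: A view of indefinite proximal ADMM*, J. Sci. Comput. 94 (2023), arXiv:2301.02984.

[15] A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math. 182 (2015), 327–350.

[16] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727.

[17] T. Pock and A. Chambolle, *Diagonal preconditioning for first order primal-dual algorithms in convex optimization*, Proc. IEEE ICCV (2011), 1762–1769.

[18] C. Song and J. Diakonikolas, *Cyclic coordinate dual averaging with extrapolation*, arXiv:2102.13244.

[19] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), 389–434.

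[20] M. Upadhyaya, *The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$*, arXiv:2604.06423.

[21] B. C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Adv. Comput. Math. 38 (2013), 667–681.

[22] M. Wang, X. Cai and Y. Chen, *Convergence analysis of split-Douglas-Rachford algorithm and a novel preconditioned ADMM with an improved condition*, Numer. Math. Theor. Meth. Appl. (2024), doi:10.4208/nmtma.OA-2023-0113.

[23] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control 13 (1968), 539–549.

[24] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968), 89–108.
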